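# The Statistical Limits of Scoring Mechanisms in Causal Strategic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals who adapt to a scoring mechanism reveal the causal relations among their features. Yan, Gupta and Lipton (2023) built discovery algorithms on this fact, assuming that each deployment returns an exact distribution. We ask how many *individuals* must be observed when the institution may adaptively deploy arbitrary nonlinear mechanisms. For linear Gaussian models with a symmetric convex cost, we determine the number needed to distinguish any two models, up to a factor linear in the number of features. Under a known quadratic cost, discovering a graph with edge weights of size at least $\beta$ takes $\Theta(\beta^{-2})$ individuals, whereas linear mechanisms need $\Theta(\beta^{-4})$. Given a causal order, effects among features can be estimated from $N$ individuals at rate $1/N$, and no faster. Under linear costs there is no such barrier: $O(n^2)$ individuals reveal the effects among $n\ge3$ features exactly.

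## 1 Introduction

A published score changes the people it measures. If admissions reward test results, applicants may study mathematics, which improves other parts of their profiles too. An institution that watches these responses can learn causal structure without intervening on anyone directly.

Yan, Gupta and Lipton (2023) formalize this as *Causal Strategic Prediction*. Individuals spend a fixed budget on soft interventions in an unknown causal graph, and the institution sees only their final features and outcomes. Their algorithms recover the graph from $n$ or $n(n-1)/2$ exactly observed distributions, and they leave sample complexity open.

The difficulty in that question is the freedom to choose the mechanism. Under a linear score, the population is simply translated. Under a nonlinear score, individuals bunch on some sets and vacate others, and a tiny change in a causal coefficient can send an individual to a distant destination. A lower bound must control this amplification for all scores at once.

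### 1.1 Paper Contributions

We show that the possible amplification is governed by one geometric distance between the sets of feature changes that individuals can afford. This gives nearly matching bounds for every pair of models (Section 4).

For quadratic costs, we derive the minimax rates for discovering the graph, estimating effects, and learning the improvement-optimal mechanism (Section 5). Nonlinear mechanisms reduce the sample complexity of discovery to its square root, and no further reduction is possible.

For every other power cost with exponent above one, a single individual can distinguish two given matrices of effects. For linear costs, we recover an unknown matrix exactly from finitely many individuals (Section 6).

## 2 Related Works

### 2.1 Learning from Strategic Responses

Miller et al. (2020) show that designing good incentives requires causal knowledge. Shavit et al. (2020) and Harris et al. (2022) give finite-sample guarantees for learning from responses to linear rules. Bracale et al. (2025) estimate costs by optimal transport. In these finite-sample results, the cost is subtracted from the score. We use the hard budget of Yan et al. (2023), the closest work to ours. On linear Gaussian models, all three of their algorithms deploy linear mechanisms. We know of no earlier sample lower bound in this setting that covers arbitrary mechanisms.

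Inferring behavior from bunching and missing mass is standard in public finance (Kleven and Waseem, 2013), and the $1/N$ rate for a support endpoint is classical (Ibragimov and Has'minskii, 1981). Our estimator for quadratic costs combines these two ideas. Our main contribution is to show that no mechanism achieves a better rate.

### 2.2 Causal Discovery

Linear models are identifiable when their error variances are equal or known (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). The sample bound of Chen et al. (2019) for that problem scales as $\beta^{-4}$. We use the same identification principle, with inverse costs in place of variances. We also use the column-matching argument of Shimizu et al. (2006) and Jennrich's diagonalization method (Harshman, 1970). Recent work identifies graphs from few environments (Montagna, 2025; Lee et al., 2026), but those environments are not generated by best responses.

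### 2.3 Convex Geometry

Our distance is Thompson's (1963) metric on the cone of support functions. Our lower bound adapts the contraction argument of Kneser (1951) for parallel sets. In place of dilations it uses gradient maps that add under Minkowski sums, an idea from Gromov (1990) and Alesker et al. (1999).

## 3 Causal Strategic Prediction with Finitely Many Individuals

**Setup.** Features $X\in\mathbb R^n$, $n\ge2$, and an outcome $Y$ follow an acyclic linear structural causal model with independent centered Gaussian noise:
$$X=A_0X+\gamma Y+U,\qquad Y=\theta^\top X+U_Y.$$
Call $A=A_0+\gamma\theta^\top$ the *feature matrix*. It records the effects among features once $Y$ is substituted out. Let $B=(I-A)^{-1}$, and let $\Sigma$ be the covariance of $(X,Y)$.

An individual adds a vector $a$ to the feature equations, subject to $c(a)\le b$. The cost $c$ is even, convex, and shared by the population. An individual at $x$ can therefore reach $x+K$, where
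$$K=B\{a:c(a)\le b\}.$$
Facing a mechanism $f$, the individual moves to a maximizer $\tilde X$ of $f$ on $X+K$, and the outcome becomes $\tilde Y=\theta^\top\tilde X+U_Y$. The mechanism $f(x)=\theta^\top x$ maximizes the improvement $\mathbb E[\tilde Y-Y]$.

**Protocol.** At each step, the institution chooses any upper semicontinuous $f:\mathbb R^n\to\mathbb R$, using its past observations and its own randomness. It then observes $(\tilde X,\tilde Y)$ for one fresh individual. It may instead spend the step observing a fresh unmanipulated $(X,Y)$. We count steps, and require success probability $2/3$ unless stated otherwise.

Some rule for ties is needed, since otherwise indifferent individuals could encode the model in their choices. Each individual draws a private $G\sim N(0,I)$ and takes the best response that maximizes $G^\top z$, which is almost surely unique. Our upper bounds hold under any rule for ties.

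**Assumptions.** Every model is *$\kappa$-bounded*: the eigenvalues of $\Sigma$ lie in $[\kappa^{-2},\kappa^2]$, $|\theta|\le\kappa$, and $K$ lies between the centered balls of radii $1/\kappa$ and $\kappa$. We write $C$ for positive constants that depend only on $\kappa$, and $\|\cdot\|$ for the operator norm. We assume no faithfulness condition.

## 4 General Costs

Let $h_K(w)=\max_{d\in K}w^\top d$. Write $K\preceq K'$ if $h_{K'}-h_K$ is convex. Equivalently, $K'=K+L$ for a compact convex set $L$. For two models, define
$$\rho=\inf\{r\ge0:K\preceq e^rK'\text{ and }K'\preceq e^rK\},\qquad \Delta^2=\|\Sigma-\Sigma'\|_F^2+|\theta-\theta'|^2.$$
The distance $\rho$ compares curvatures. It can be infinite for bodies that are arbitrarily close as sets.

**Theorem 1.** *The least number $N^*$ of individuals needed to distinguish two given models satisfies*
$$\frac{1}{C(n\rho+\Delta^2)}\le N^*\le C\Big(1+\frac1{\rho+\Delta^2}\Big).$$

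Differences in the population enter quadratically, as in ordinary statistics, while differences in what individuals can afford enter linearly. The theorem rests on two lemmas.

**Lemma 2 (Stability).** *Fix $\Sigma$ and $\theta$. For every mechanism, the laws of $(\tilde X,\tilde Y)$ under $K$ and $K'$ are within total variation distance $Cn\rho$.*

**Lemma 3 (Witness).** *Let $0<r<\rho$. After possibly exchanging $K$ and $K'$, there are a random continuous mechanism and an associated set $W$ such that, for every starting point:*

1. *under $K$, every best response lies in $W$;*
2. *under $K'$, with probability at least $1-e^{-r}$, no best response lies in $W$.*

**Proof Sketch.** For stability, enlarge both bodies to a common body $K^+$. Take an individual who chooses $z$ under $K^+$. Inside their reachable set we place a translate of $K$ that still contains $z$, so a nearby individual chooses $z$ under $K$. This placement loses little volume, which forces both laws to share most of their mass with the law under $K^+$.

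For the witness, find an arc on a planar projection of $K$ that is wider than the corresponding arc for $K'$. Repeat it periodically to form the level curves of a score. Under $K$, everyone moves to a junction between arcs. Under $K'$, some individuals do not. Full proofs are in Appendix A. ∎

The factor $n$ cannot be removed. Let $K'=e^{1/n}K$, and let $f$ be the indicator of a Poisson process of intensity $1/\mathrm{vol}(K)$. An individual scores $1$ with probability $1-e^{-1}$ under $K$ and $1-e^{-e}$ under $K'$. Thus $N^*=O(1)$ although $\rho=1/n$.

## 5 Discovery under Quadratic Costs

Let $c(a)=\sum_i c_ia_i^2$. Then $h_K(w)=\sqrt{w^\top Mw}$, where $M=BDB^\top$ and $D=\mathrm{diag}(b/c_i)$.

**Example 1.** Let $X_1,X_2$ be standard Gaussians with small correlation $\beta$, generated either by $X_1\to X_2$ or by $X_2\to X_1$. Let $Y=X_1+X_2+U_Y$, and let the other features be isolated. All remaining noise variances are $1$, and $D=I$. The two models have the same natural distribution, skeleton and cost. Their matrices $M$ differ only in the blocks
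$$\begin{pmatrix}1&\beta\\ \beta&1+\beta^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+\beta^2&\beta\\ \beta&1\end{pmatrix}.$$

Given exact distributions, the root test of Yan et al. orients this edge: scoring the child moves the intercept of the anticausal regression by $-\beta^3/\sqrt{1+\beta^2}$. Yet $\Delta=0$ and $\rho=O(\beta^2)$, so every procedure needs $\Omega(\beta^{-2})$ individuals.

Call $X_n$ a *pure proxy* if it has no children and its only parent is $Y$, with $\gamma_n\ge1/\kappa$.

**Theorem 4.** *Fix $n\ge3$ and $\kappa\ge4$. Under quadratic costs, the minimax numbers of individuals as $\beta,\epsilon\to0$ are as follows. Rows (c) and (d) assume $|\theta|\ge1/\kappa$.*

| | Task | Known in advance | Linear mechanisms | All mechanisms |
|---|---|---|---|---|
| (a) | Recover the full graph, whose edge weights have magnitude at least $\beta$ | Cost and budget | $\Theta(\beta^{-4})$ | $\Theta(\beta^{-2})$ |
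| (b) | Estimate $A$ within $\epsilon$ | A causal order | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-1})$ |
| (c) | Estimate $\theta/\lvert\theta\rvert$ within $\epsilon$ | $Y$ has no children | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| (d) | Estimate $\theta/\lvert\theta\rvert$ within $\epsilon$ | $X_n$ is a pure proxy | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-1})$ |

*The lower bounds in (a) hold even if the skeleton and the exact natural distribution are also given.*

**Proof Sketch.** For ellipsoids, $\rho\le C\|M-M'\|$, so Theorem 1 gives the lower bounds for all mechanisms. For the upper bounds, deploy $f(x)=(w^\top x)^2$. Individuals vacate the slab $|w^\top x|<h_K(w)$, whose width can be estimated at rate $1/N$. This estimates $M$. The matrix $A$ is a Lipschitz function of $M$ given the order, and a $\frac12$-Hölder function of $M$ given the cost. See Appendix B. ∎

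Row (a) needs some information about the cost. If each model in Example 1 instead has $b/c_i=\mathrm{var}(U_i)$, then $M=\mathrm{Cov}(X)$ in both, and no procedure distinguishes them.

## 6 Discovery under Non-Quadratic Costs

Among power costs, the barrier above is specific to the exponent two.

**Proposition 5.** *Let $1<p<\infty$ and $p\ne2$. Suppose two models have costs $\sum_i c_i|a_i|^p$ and $\sum_i c_i'|a_i|^p$, and $A\ne A'$. Then $\rho=\infty$, so one individual distinguishes them with any prescribed confidence below $1$.*

This test is tailored to two given models. For linear costs, we can recover an unknown model.

**Algorithm 1 (Exact Recovery under Linear Cost).** The parameters are $N$ and $\lambda$.

1. For each of $N$ individuals, draw a uniform unit vector $e$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Draw a unit-rate Poisson process $\{(y_j,r_j)\}$ on $e^\perp\times(0,\infty)$. Deploy
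$$f(z)=\max_j\big\{e^\top z-\lambda r_j-\lambda^2|\Pi z-y_j|^2\big\}$$
and record $\nu=\nabla f(\tilde X)$.
2. Compute the space $\mathcal Q$ of symmetric matrices $Q$ with $\nu^\top Q\nu=0$ for every recorded $\nu$.
3. Draw independent standard Gaussian elements $Q_1,Q_2$ of $\mathcal Q$. Order and scale the eigenvectors of $Q_1Q_2^{-1}$ as the columns of a matrix $\hat B$ with unit diagonal. Return $I-\hat B^{-1}$.

The algorithm reports failure if a step is undefined.

**Theorem 6.** *Let $n\ge3$ and $c(a)=\sum_i c_i|a_i|$, with unknown $c_i$. For $N=O(\kappa^2(n^2+\log(1/\delta)))$ and a sufficiently large $\lambda=\lambda(n,\kappa,\delta)$, Algorithm 1 returns $A$ exactly with probability at least $1-\delta$.*

**Proof Sketch.** The score draws the individual close to a random line and then along it, until they meet a facet of $x+K$. The gradient of the score there is exactly normal to that facet, whatever $x$ was. The quadratic forms that vanish on all facet normals determine the columns of $B$. See Appendix C. ∎

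Linear mechanisms cannot achieve this with any finite $N$. They produce observations with positive densities, so the transcript laws of all models are mutually absolutely continuous. Exact recovery can then have positive probability for only countably many $A$.

## 7 Discussion

**Incentives Can Outperform Experiments.** Directly shifting features by bounded amounts gives a regular Gaussian experiment, with estimation rate $N^{-1/2}$. Incentives do better because individuals use their causal knowledge when they optimize. Theorem 1 measures how much of that knowledge a score can extract.

**A Third Role for Proxies.** Yan et al. show that proxies can be good predictors and good incentives. They also speed up learning. A pure proxy places $\theta$ inside the feature matrix. The improvement-optimal direction can then be learned at rate $1/N$ under quadratic costs, and exactly under linear costs, without observing any outcome.

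## 8 Future Work

Our lower bounds already hold for a shared cost, so they apply to any heterogeneous class that contains these models. Our faster upper bounds rely on a shared cost and on exact optimization and measurement, and we do not claim that they survive noise in these. The dependence on $n$ in Theorem 4 remains open, as does the optimality of $n^2$ in Theorem 6. Finally, our choice of $\lambda$ comes from a compactness argument, and our mechanisms make no attempt to limit risk during exploration.

## A Deferred Material from Section 4

### A.1 Main Lemma

**Lemma 7.** *Let $K\preceq K^+\preceq e^\rho K$ be symmetric convex bodies, with $K$ inside the ball of radius $\kappa$. There is a diffeomorphism $\Phi:\operatorname{int}K^+\to\operatorname{int}K$ such that, for all $u$,*
$$K-\Phi(u)\subseteq K^+-u,\qquad |u-\Phi(u)|\le(e^\rho-1)\kappa,\qquad \det\nabla\Phi(u)\ge e^{-n\rho}.$$

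*Proof.* Write $K^+=K+L$. The function $e^\rho h_K-h_{K^+}$ is even, convex and zero at the origin, so it is nonnegative. Hence $L\subseteq(e^\rho-1)K$.

For a compact convex set $P$, let $\varphi_P(w)=\mathbb E\,h_P(w+G)$ with $G\sim N(0,I)$. This function is smooth and convex, it is additive in $P$, and $\nabla\varphi_P(w)=\mathbb E\nabla h_P(w+G)\in P$.

Suppose $0\in\operatorname{int}P$ and $v\ne0$. The distributional derivative $\partial_v^2h_P$ is a nonnegative measure. It is nonzero because $h_P(w+tv)\to\infty$ as $t\to\pm\infty$. Its convolution with the Gaussian density is therefore positive, so $\nabla^2\varphi_P$ is positive definite. For $u\in\operatorname{int}P$, the function $\varphi_P(w)-u^\top w\ge h_P(w)-u^\top w$ is coercive, and $\nabla\varphi_P=u$ at its minimizer. Thus $\nabla\varphi_P$ is a diffeomorphism onto $\operatorname{int}P$.

Set $\Phi=\nabla\varphi_K\circ(\nabla\varphi_{K^+})^{-1}$. If $u=\nabla\varphi_{K^+}(w)$, then $u-\Phi(u)=\nabla\varphi_L(w)\in L$, which gives the first two claims. The third holds because $e^\rho\nabla^2\varphi_K-\nabla^2\varphi_{K^+}$ is positive semidefinite. ∎

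### A.2 Proof of Lemma 2

We may assume $\rho\le1$. The infimum defining $\rho$ is attained, since limits of convex functions are convex. Put $\alpha=1/(1+e^{-\rho})$ and $K^+=\alpha(K+K')$. Then
$$h_{K^+}-h_K=(1-\alpha)(e^\rho h_{K'}-h_K),\qquad e^\rho h_K-h_{K^+}=\alpha(e^\rho h_K-h_{K'}).$$
So Lemma 7 applies to $(K,K^+)$ and, by symmetry, to $(K',K^+)$. Since $\tilde Y=\theta^\top\tilde X+U_Y$, it suffices to compare the laws of $(\tilde X,U_Y)$.

**Ranked menus.** Let $Z\subset\mathbb R^n$ be locally finite and strictly ranked, and suppose it meets every ball of radius $1/\kappa$. Let each individual choose the highest-ranked reachable point of $Z$. An individual at $x$ chooses $z$ exactly when $z-x$ lies in
$$S_z(K)=\{u\in K: z-u+K\text{ contains no point ranked above }z\}.$$
By Lemma 7, $\Phi$ maps $S_z(K^+)\cap\operatorname{int}K^+$ into $S_z(K)$.

Let $\mu$ be the density of $(X,U_Y)$. Put $r=(e^\rho-1)\kappa\le2\kappa\rho$ and $\mu_r(x,y)=\min_{|d|\le r}\mu(x+d,y)$. Changing variables by $\Phi$ bounds the density of $(\tilde X,U_Y)$ at $(z,y)$:
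$$\int_{S_z(K)}\mu(z-u,y)\,du\ \ge\ e^{-n\rho}\int_{S_z(K^+)}\mu_r(z-u,y)\,du.$$
The same right side is a lower bound under $K'$. The sets $z-S_z(K^+)$ partition $\mathbb R^n$, so the two laws share mass at least $e^{-n\rho}\int\mu_r$.

Let $\sigma^2\ge1/C$ be the least eigenvalue of the covariance of $(X,U_Y)$, and let $\zeta\sim N(0,I_{n+1})$. Whitening and Jensen's inequality give
$$\int\mu_r\ge\mathbb E\exp\Big(-\frac{r|\zeta|}\sigma-\frac{r^2}{2\sigma^2}\Big)\ge\exp\Big(-\frac{r\sqrt{n+1}}\sigma-\frac{r^2}{2\sigma^2}\Big).$$
The total variation distance is therefore at most $Cn\rho$, for every menu.

**Mechanisms with unique responses.** Let $F$ be upper semicontinuous, with a unique maximizer on $x+K$ and on $x+K'$ for almost every $x$. We claim that
$$\sup_{x+\operatorname{int}K}F=\max_{x+K}F\quad\text{for almost every }x.\tag{1}$$
If this fails at $x$, then for some rational $q$ the closed set $\{F\ge q\}$ is at distance exactly $1$ from $x$, in the norm with unit ball $K$. That distance function is Lipschitz and decreases at unit rate toward a nearest point. Its gradient is therefore nonzero wherever it exists on this level set. The gradient of a Lipschitz function vanishes almost everywhere on any level set, so this level set is null. This proves (1), and the same argument applies to $K'$.

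Choose points $z_j$ such that the pairs $(z_j,F(z_j))$ are dense in the graph of $F$. Let $Z_m$ consist of $z_1,\dots,z_m$ and a fixed fine grid, ranked by $F$ with ties ordered arbitrarily. By (1), the score of the choice from $Z_m$ converges to the maximum for almost every $x$. Compactness, upper semicontinuity and uniqueness imply that the choice converges to the best response. Total variation is lower semicontinuous under weak convergence, so the bound holds for $F$.

**General mechanisms.** Put $F(z)=f(z)+\eta g^\top z$ with $\eta>0$. For each $x$, the function $g\mapsto\max_{x+K}F$ is convex, and every maximizer $z$ gives a subgradient $\eta z$. The maximizer is therefore unique for almost every $g$. By Fubini's theorem, the previous step applies for almost every $g$. Averaging over $g=G$ preserves the bound.

Let $z_\eta$ be this maximizer, and let $z^*$ be the response to $f$ under our rule for ties. From
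$$f(z_\eta)+\eta G^\top z_\eta\ge f(z^*)+\eta G^\top z^*$$
we get $G^\top z_\eta\ge G^\top z^*$, and $f(z_\eta)\to f(z^*)$ as $\eta\to0$. Hence $z_\eta\to z^*$ almost surely. Lower semicontinuity again gives the bound. ∎

### A.3 Proof of Lemma 3

After possibly exchanging the bodies, $e^rh_{K'}-h_K$ fails to be convex on some line $\{w+sv:s\in\mathbb R\}$. Define
$$k(t)=\max\{w^\top d:d\in K,\ v^\top d=t\},\qquad H(s)=h_K(w+sv)=\max_t\,[k(t)+st].$$
Define $\hat k,\hat H$ in the same way from $K'$. The function $k$ is continuous and concave on a compact interval, and $\partial H(s)$ is the set of maximizers of $k(t)+st$.

Since $e^r\hat H-H$ is Lipschitz and not convex, there are points $s_1<s_2$, at which $H$ and $\hat H$ are differentiable, with
$$\ell:=H'(s_2)-H'(s_1)>e^r\big(\hat H'(s_2)-\hat H'(s_1)\big).$$
Choose $\eta>0$ so small that $J=[\hat H'_-(s_1-\eta),\hat H'_+(s_2+\eta)]$ has length at most $e^{-r}\ell$. Put $t_i=H'(s_i)$ and
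$$\psi(t)=-\int_0^tk'\big(t_1+(u\bmod\ell)\big)\,du,\qquad \psi_\eta(t)=\psi(t)-\eta\operatorname{dist}(t,\ell\mathbb Z).$$
On $(t_1,t_2)$ we have $-k'\in[s_1,s_2]$, so all slopes of $\psi_\eta$ lie in $[s_1-\eta,s_2+\eta]$. Draw $\xi$ uniformly from $[0,\ell)$, and set
$$f(z)=w^\top z+\psi_\eta(v^\top z-\xi),\qquad W=\{z:v^\top z-\xi\in\ell\mathbb Z\}.$$
For an individual at $x$, write $\tau=v^\top x-\xi$.

**Responses under $K$.** The individual chooses $t$ to maximize $k(t)+\psi_\eta(\tau+t)$. Take $t^*\in[t_1,t_2)$ with $\tau+t^*\in\ell\mathbb Z$. Almost everywhere, the derivative of $k(t)+\psi(\tau+t)$ is
$$k'(t)-k'(t^\circ),\qquad t^\circ=t_1+((t-t^*)\bmod\ell).$$
If $t>t^*$, then $t^\circ\le t_1+t-t^*\le t$. If $t<t^*$, then $t^\circ\ge t_2+t-t^*>t$. By concavity of $k$, the point $t^*$ maximizes $k(t)+\psi(\tau+t)$. The penalty in $\psi_\eta$ vanishes exactly on the lattice, so every best response lies in $W$.

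**Responses under $K'$.** The right endpoint $t^+$ of $J$ is the largest maximizer of $\hat k(t)+(s_2+\eta)t$. For $t>t^+$, it follows that
$$\hat k(t)-\hat k(t^+)<-(s_2+\eta)(t-t^+)\le\psi_\eta(\tau+t^+)-\psi_\eta(\tau+t).$$
So $t$ is not optimal. The left side is symmetric, and hence every best response has $t\in J$. Landing in $W$ requires $\tau\in\ell\mathbb Z-J$, which has probability at most $|J|/\ell\le e^{-r}$. ∎

### A.4 Proof of Theorem 1

**Lower bound.** The protocol is defined for any triple $(K,\Sigma,\theta)$ by setting $U_Y=Y-\theta^\top X$, and the proof of Lemma 2 applies to all such triples. We pass through the intermediate triple $(K,\Sigma',\theta')$.

First compare it with $(K,\Sigma,\theta)$, and reveal $X$ and $G$ to the institution. The displacement $d=\tilde X-X$ is the same function of $(f,X,G)$ in both cases, with $|d|\le\kappa$. Given $(X,G)$, the outcome $\tilde Y=Y+\theta^\top d$ is Gaussian with variance at least $\kappa^{-2}$. The Gaussian divergence formula bounds the KL divergence of one step by
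$$2\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big)+\kappa^4|\theta-\theta'|^2\le C\Delta^2.$$
By the chain rule and Pinsker's inequality, the transcripts of $N$ steps are within total variation $C\sqrt N\Delta$.

Next compare the intermediate triple with $(K',\Sigma',\theta')$. While the histories agree, couple the institution's choices and apply Lemma 2. The transcripts are within $CNn\rho$. A successful test requires total variation at least $1/3$, so $C\sqrt N\Delta+CNn\rho\ge1/3$. This gives the lower bound.

**Upper bound.** If $\rho>0$, repeat Lemma 3 with $r=\min(\rho,1)/2$, and answer $K'$ if any response falls outside $W$. This takes $O(1+1/\rho)$ individuals.

Alternatively, deploy $w^\top x$, where both support functions are differentiable at $w$. Put $d=\nabla h_K(w)$ and $d'=\nabla h_{K'}(w)$. The observations have laws $N((d,\theta^\top d),\Sigma)$ and $N((d',\theta'^\top d'),\Sigma')$.

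Since $w^\top d\ge|w|/\kappa$, taking $w$ close to $\theta-\theta'$ ensures $(\theta-\theta')^\top d\ge|\theta-\theta'|/(2\kappa)$. Applying the functional $y-\theta'^\top x$ shows that the two means differ by at least $|\theta-\theta'|/C$. By the formula for the Hellinger affinity of Gaussians, the affinity is at most $\exp(-\Delta^2/C)$. The likelihood ratio test thus succeeds with $C(1+\Delta^{-2})$ individuals. Use the better of the two tests. ∎

## B Deferred Material from Section 5

In this appendix, asymptotic notation hides dependence on $n$ and $\kappa$.

### B.1 Lower Bounds in Theorem 4

**Lemma 8.** *Under quadratic costs, $\rho\le C\|M-M'\|$. Under any linear mechanism, the KL divergence of one observation is at most $C(\|M-M'\|^2+\Delta^2)$.*

*Proof.* Let $\eta=\kappa^2\|M-M'\|$. The quadratic forms of $M$ and $M'$ are within a factor $1+\eta$ of each other. For $w\ne0$,
$$v^\top\nabla^2h_K(w)v=\frac{\min_t\,(v+tw)^\top M(v+tw)}{\sqrt{w^\top Mw}}.$$
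The two Hessians are therefore within a factor $(1+\eta)^{3/2}$. Convexity on segments avoiding the origin extends to all segments by continuity, so $\rho\le3\eta/2$.

A linear mechanism translates $N(0,\Sigma)$ by $(d,\theta^\top d)$, where $d=Mw/\sqrt{w^\top Mw}$. This is $C$-Lipschitz in $(M,\theta)$, uniformly over $w\ne0$, which gives the second claim. If $w=0$, condition on $G$ and use it in place of $w$. ∎

Each row now follows from a pair of models. All of the following are $4$-bounded for small $\beta,\epsilon$.

- **(a)** Use Example 1, where $\Delta=0$ and $\|M-M'\|=\beta^2$.
- **(b)** Use the model $X_1\to X_2$ of Example 1 with weights $0$ and $3\epsilon$. Both $\Delta$ and $\|M-M'\|$ are $O(\epsilon)$.
- **(c)** Take $A_0=0$, $\gamma=0$, $D=I$ and unit noise variances. Compare $\theta=e_1$ with $\theta'=e_1+3\epsilon e_2$. Then $M=M'$ and $\Delta=O(\epsilon)$.
- **(d)** Use the pair in (c) with $\gamma=e_n$. Both $\Delta$ and $\|M-M'\|$ are $O(\epsilon)$.

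In (b)–(d) the two targets are more than $2\epsilon$ apart, so a successful estimator distinguishes the pair. Theorem 1 and Lemma 8 give the bounds for all mechanisms. Lemma 8, the chain rule and Pinsker's inequality give those for linear mechanisms.

### B.2 Upper Bounds in Theorem 4

**Estimating $M$.** Under $f(x)=(w^\top x)^2$, every best response satisfies
$$|w^\top\tilde X|=|w^\top X|+h_K(w).$$
For $w\in\{e_i,e_i+e_j\}$ and $\eta\le1$, the minimum of $m$ such observations exceeds $h_K(w)+\eta$ with probability at most $(1-\eta/C)^m$. These values of $h_K^2$ determine $M$ by polarization. Thus $O(1/\eta)$ individuals estimate $M$ within $\eta$, at any fixed confidence. With linear mechanisms, $\mathbb E[w^\top\tilde X]=h_K(w)$, so $O(1/\eta^2)$ individuals suffice.

**Estimating $\theta$ and $\Sigma$.** Under $f(x)=x_i$, observations have covariance $\Sigma$ and mean $(d_i,\theta^\top d_i)$, where $d_i=Me_i/\sqrt{M_{ii}}$. The matrix with columns $d_i$ has least singular value at least $\kappa^{-3}$. Sample moments therefore estimate $\theta$ and $\Sigma$ within $\epsilon$ from $O(\epsilon^{-2})$ individuals. This proves (c).

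**Using a known order.** The matrix $M$ is the covariance of the auxiliary system $Z=AZ+E$ with $\mathrm{Cov}(E)=D$. Row $j$ of $A$ is the vector of regression coefficients of $Z_j$ on its predecessors, which is Lipschitz in $M$. This proves (b). A pure proxy can be placed last in the order, and its row is $\gamma_n\theta^\top$, of norm at least $\kappa^{-2}$. Regressing $Z_n$ on all other coordinates and normalizing proves (d).

For (a), we need a quantitative form of identification from known variances.

**Lemma 9.** *If two models have the same $D$ and $\|M-M'\|\le\eta$, then $\|A-A'\|=O(\sqrt\eta)$ as $\eta\to0$, whatever their causal orders.*

*Proof.* Each $D_{jj}$ is a conditional variance in the auxiliary system, so it lies in $[\kappa^{-2},\kappa^2]$. Hence $B$ and $B^{-1}$ are bounded.

Let $T$ be an initial segment of a causal order for $A'$. Then $\det M'_{TT}=\det D_{TT}$. Write $M_{TT}=P+R$, where
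$$P=B_{TT}D_{TT}B_{TT}^\top,\qquad R=B_{TT^c}D_{T^cT^c}B_{TT^c}^\top.$$
Every principal submatrix of $B$ has determinant $1$, so $\det P=\det M'_{TT}$. Also $\|P\|\le\kappa^2$. Therefore
$$(1+\kappa^2\eta)^n\ge\frac{\det M_{TT}}{\det M'_{TT}}=\det(I+P^{-1}R)\ge1+\operatorname{tr}(P^{-1}R)\ge1+\kappa^{-4}\|B_{TT^c}\|_F^2.$$
So every entry of $B$ that violates the order for $A'$ is $O(\sqrt\eta)$. Delete these entries to obtain $\bar B$. Then $\bar BD\bar B^\top=M'+O(\sqrt\eta)$, and $\bar B$ and $B'$ are unit triangular in the same order. The unit triangular factor of a well-conditioned positive definite matrix is Lipschitz in that matrix. Hence $\bar B-B'$, $B-B'$ and $A-A'$ are all $O(\sqrt\eta)$. ∎

**Recovering the full graph.** Estimate $M$ within $\eta$, and select any $\kappa$-bounded model with the known $D$ that is consistent with this estimate. By Lemma 9, its feature matrix is within $O(\sqrt\eta)$ of $A$. Estimate $\theta$ and $\Sigma$ within $\sqrt\eta$, using $O(1/\eta)$ further individuals. Since $(I-A)X=\gamma U_Y+U$,
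$$\gamma=\frac{\mathrm{Cov}\big((I-A)X,\ Y-\theta^\top X\big)}{\mathrm{var}(Y-\theta^\top X)},\qquad A_0=A-\gamma\theta^\top.$$
Both expressions are Lipschitz in $(A,\theta,\Sigma)$. Thus every edge weight is estimated within $O(\sqrt\eta)$. Take $\eta$ to be a small multiple of $\beta^2$, and keep the weights of magnitude above $\beta/2$. This proves (a). ∎

## C Deferred Material from Section 6

For the cost $\sum_ic_i|a_i|^p$, the body $K$ is the image of the $\ell_p$ unit ball under $V=B\,\mathrm{diag}((b/c_i)^{1/p})$. The columns $v_i$ of $V$, given up to order and scale, determine $B$. Indeed, by acyclicity, the identity is the only permutation of the columns of $B$ that leaves no zero on the diagonal. The unit diagonal then fixes the scales.

### C.1 Proof of Proposition 5

Let $q=p/(p-1)$, so that $h_K(w)=\|V^\top w\|_q$. If $y$ has no zero coordinate, then
$$\nabla^2\|y\|_q=(q-1)\|y\|_q^{1-q}\Big(\mathrm{diag}(|y_i|^{q-2})-\frac{gg^\top}{\|y\|_q^q}\Big),\qquad g_i=\mathrm{sgn}(y_i)|y_i|^{q-1}.$$
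This matrix has rank $n-1$. Let $y$ approach a point whose only zero coordinate is the $i$th. If $q<2$, the Hessian is unbounded. If $q>2$, its limit annihilates both $e_i$ and the limit point, so it has rank at most $n-2$.

Suppose $\rho<\infty$. Then the Hessians of $h_K$ and $h_{K'}$ are within a factor $e^\rho$ wherever both functions are smooth. If $v_i^\perp$ were not one of the hyperplanes $v_j'^\perp$, then near a generic point of $v_i^\perp$ the Hessian of $h_{K'}$ would be continuous and of rank $n-1$. This contradicts either behavior above. So the columns of $V$ and $V'$ agree up to order and scale, and $A=A'$. The claim about one individual follows from Lemma 3 with $r$ large. ∎

### C.2 Proof of Theorem 6

The facets of $K$ are indexed by $s\in\{\pm1\}^n$ and have outer normals $\nu_s=V^{-\top}s$. The hyperplane of facet $s$ is at distance $1/|\nu_s|$ from the origin, so $|\nu_s|\in[1/\kappa,\kappa]$.

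Write $g_j$ for the $j$th function in the maximum defining $f$. Locally, only finitely many $g_j$ can attain the maximum, so $f$ is continuous. Translating the individual translates the stationary Poisson process and adds a constant to $f$. We may therefore take $x=0$.

Among the points with $y_j\in\Pi K$, let $(y_*,r_*)$ have the smallest mark $r_j$. Let $z_*$ be the point where the line $y_*+\mathbb Re$ leaves $K$ in direction $e$. Almost surely, the marks are distinct, no $y_j$ lies on the boundary of $\Pi K$, and $z_*$ lies in the relative interior of a facet $s$ with $\nu_s^\top e>0$.

**The gradient reveals the facet.** Let $z$ be a best response, and suppose $g_j(z)=f(z)$. Since $f(z)\ge g_*(z_*)=e^\top z_*-\lambda r_*$,
$$r_j+\lambda|\Pi z-y_j|^2\le r_*+2\kappa/\lambda.\tag{2}$$
For $\lambda\ge1$, this confines $(y_j,r_j)$ to a fixed bounded set, which contains finitely many Poisson points. Each of these other than $(y_*,r_*)$ either has $r_j>r_*$ or has $y_j$ at positive distance from $\Pi K$. It therefore violates (2) for large $\lambda$.

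So eventually $g_*$ is the only function attaining the maximum at $z$. Then $|\Pi z-y_*|^2\le2\kappa/\lambda^2$ and $e^\top z\ge e^\top z_*$, which force $z\to z_*$. Since $g_*\le f$, the point $z$ also maximizes $g_*$ on $K$. The gradient
$$\nabla f(z)=\nabla g_*(z)=e-2\lambda^2(\Pi z-y_*)$$
is nonzero, so $z$ is a boundary point and this gradient is an outer normal there. Boundary points near $z_*$ lie in the relative interior of facet $s$. Hence, for all large $\lambda$, the recorded vector is a positive multiple of $\nu_s$.

**One $\lambda$ works for all models.** Consider any sequences $V_m\to V$ and $\lambda_m\to\infty$. By the almost sure properties above, the selected line and its exit facet are eventually the same for $K_m$ as for $K$, and the exit points converge. The preceding argument thus applies along the sequence. By dominated convergence, the probability of failing to record a multiple of $\nu_s$ tends to zero.

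The matrices $V$ satisfying the bounds on $K$ form a compact set, so this convergence is uniform. Choose $\lambda$ to make the failure probability at most $\delta/(2N)$ per individual.

**Every facet has comparable probability.** Given $e$, the point $y_*$ is uniform in $\Pi K$. The cones from the origin over the facets have equal volumes, so the area of facet $s$ is proportional to $|\nu_s|$. It follows that
$$\Pr(s\mid e)=\frac{(\nu_s^\top e)_+}{\sum_{s'}(\nu_{s'}^\top e)_+}.$$
This ratio is invariant under scaling $e$, so we may average over a standard Gaussian $e$. The Cauchy–Schwarz inequality gives
$$\Pr(s)\ge\frac{\big(\mathbb E\sqrt{(\nu_s^\top e)_+}\big)^2}{\sum_{s'}\mathbb E(\nu_{s'}^\top e)_+}=c_0\frac{|\nu_s|}{\sum_{s'}|\nu_{s'}|}\ge\frac{c_0}{\kappa^22^n},$$
where $c_0>0$ is an absolute constant.

**Identifying $\mathcal Q$.** Let $\mathcal Q^*=\{V\Lambda V^\top:\Lambda\text{ diagonal},\ \operatorname{tr}\Lambda=0\}$. For symmetric $Q$, put $R=V^{-1}QV^{-\top}$, so that $\nu_s^\top Q\nu_s=s^\top Rs$. This vanishes for all $s$ when $Q\in\mathcal Q^*$.

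If $Q\notin\mathcal Q^*$, it is nonzero for at least a quarter of the sign vectors. When $R$ is diagonal, it equals $\operatorname{tr}R\ne0$. When some $R_{ij}\ne0$ with $i\ne j$, it cannot vanish at all four values of $(s_i,s_j)$, whatever the other signs are.

Impose the constraints from the $N$ independent exit facets one at a time. Until the solution space equals $\mathcal Q^*$, each constraint lowers its dimension with conditional probability at least $c_0/(4\kappa^2)$. The initial dimension is $n(n+1)/2$. By a Chernoff bound, $N=O(\kappa^2(n^2+\log(1/\delta)))$ constraints reach $\mathcal Q^*$ with probability at least $1-\delta/2$. Including the recording failures, $\mathcal Q=\mathcal Q^*$ with probability at least $1-\delta$.

**Recovering $A$.** On this event, $Q_i=V\Lambda_iV^\top$. Since $n\ge3$, the trace constraint leaves any two diagonal entries free. Almost surely, then, $\Lambda_2$ is invertible and $\Lambda_1\Lambda_2^{-1}$ has distinct diagonal entries. The eigenvectors of
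$$Q_1Q_2^{-1}=V\Lambda_1\Lambda_2^{-1}V^{-1}$$
are the columns of $V$ up to order and scale. These determine $B$, and hence $A$. ∎
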